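# Minimax Q-Learning for Diffusion Games: Time-Discretization Rates without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax Q-learning in a continuous-time zero-sum game targets the value of a Markov game in which actions are held for a time step $\delta$. We bound the distance between this target and the continuous-time value. The known single-agent bounds rest on convexity of the Bellman equation, which fails for games. We treat games in which each player controls its own source of noise, with bounded Lipschitz data and arbitrary compact action sets. If the environment contributes isotropic noise of amplitude $\nu\ge 0$, the error is at most $C\min\{\sqrt\delta/\nu,\ \delta^{1/4}\}$. For every fixed $\nu>0$ the order $1/2$ is optimal. For $\nu=0$ the bound is, to our knowledge, the first algebraic rate for multidimensional degenerate games in which both players control the volatility. The same bound limits what a player can gain by acting arbitrarily faster than its opponent. The proof uses the Gaussian smoothing in each backup as a buffer for rounding errors in the covariance. Games with a general jointly controlled covariance are not covered.

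**Keywords:** Minimax Q-Learning, Stochastic Differential Games, Time Discretization, Isaacs Equations, Robust Reinforcement Learning.

## 1 Introduction

This paper concerns the bias of value-based learning in zero-sum games that evolve in continuous time. Minimax Q-learning (Littman, 1994) and its fitted variants observe the state every $\delta$ units of time and hold the actions in between. With unlimited data they recover the value $V_\delta$ of the resulting Markov game. Its distance from the continuous-time value $V$ determines how small $\delta$ must be. It therefore fixes the horizon $1/\delta$ that enters any sample complexity bound.

For a single agent, this distance is estimated by mollifying a value function. Convexity of the Bellman operator guarantees that an average of supersolutions is a supersolution. The Isaacs operator of a game is neither convex nor concave, and averaging preserves neither inequality. Convergence of time-discretized games goes back to Fleming and Souganidis (1989), but explicit rates for nonconvex second-order equations are a long-standing open problem.

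We address this problem for games in which each player controls its own noise. Their Hamiltonian is the sum of a part that is convex in the Hessian and a part that is concave in it. We compare a fast game and a slow game by reordering their backups. Three observations make this possible:

- A player never loses by moving later.
- Cyclically rotating a repeated block of backups changes the value only through the two ends of the horizon.
- A Gaussian convolution can be split in two, and the splitting point can record the covariance that a slow player has yet to produce.

### 1.1 Main Contributions

We make three contributions. First, we determine the optimal order for these games under nondegenerate environment noise. The error is $O(\sqrt\delta/\nu)$ (Theorem 9), and the exponent $1/2$ cannot be improved (Proposition 10).

Second, we prove the bound $O(\delta^{1/4})$ with no ellipticity. This extends to two players the order that Jakobsen, Picarelli and Reisinger (2019) obtained for one.

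Third, we show that the same bounds hold when one player acts every $\delta$ and the other every $\delta/k$, uniformly in $k$ (Corollary 11).

Two questions remain open. We do not treat a general covariance that depends jointly on both actions, and for $\nu=0$ we leave a gap between the exponents $1/4$ and $1/2$.

### 1.2 Literature Review

The relevant work comes from continuous-time reinforcement learning, the numerical analysis of Isaacs equations, and classical differential games.

For one agent, Krylov (1999) proved that piecewise constant policies lose $O(\delta^{1/6})$. Jakobsen, Picarelli and Reisinger (2019) improved this to $O(\delta^{1/4})$, and Bayraktar and Kara (2022) use their estimate to analyze Q-learning for diffusions. Jia, Ouyang and Zhang (2025) study discretely sampled stochastic policies, and Pham, Zhang and Zhu (2026) study entropy-regularized control. None of these results involves an opponent.

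For Isaacs equations, explicit rates are known in the first-order case (Souganidis, 1985), in one dimension (Jakobsen, 2004), and when the second player only chooses a stopping time (Bonnans, Maroso and Zidani, 2006). Under uniform ellipticity, Caffarelli and Souganidis (2008), Krylov (2015) and Turanova (2015) prove algebraic rates for finite-difference schemes. They allow more general nonlinearities than we do. Their exponents are not explicit, however, and depend on the dimension and the ellipticity constants. Kushner (2002) proves convergence of Markov chain approximations for games with separated controls, without a rate. Regularity for uniformly elliptic sums of convex and concave operators is studied by Collins (2016).

Several of our tools have classical origins. Comparing upper and lower games with separated dynamics through a shift in time appears in Friedman (1971). Quadratic penalization and sup-convolution are standard in viscosity theory (Crandall, Ishii and Lions, 1992). Keeping a rounding error bounded by a dimension count is in the spirit of Bárány and Grinberg (1981). The new step is to carry that error inside a Gaussian convolution, in a way that survives the opponent's moves.

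## 2 Preliminaries and Problem Formulation

### 2.1 The Stochastic Game

The horizon is $[0,1]$ and $\delta=1/N$. In each round the maximizer chooses a *move* $a\in\mathcal A$ and the minimizer a move $b\in\mathcal B$. The minimizer may then choose a *reply* $i\in\mathcal I$, and the maximizer a reply $j\in\mathcal J$. Replies affect only the drift and the reward. An ordinary Markov game is the case in which $\mathcal I$ and $\mathcal J$ are singletons.

During a round, the state in $\mathbb R^d$ follows
$$
dX=\big[f_1(X,a,i)+f_2(X,b,j)\big]ds+\sigma_1(X,a)\,dW^1+\sigma_2(X,b)\,dW^2+\nu\,dW^0, \tag{1}
$$
where $W^0,W^1,W^2$ are independent Brownian motions. The maximizer receives the running reward $r_1(X,a,i)+r_2(X,b,j)$ and the terminal reward $g(X_1)$.

For actions held during a time $h$, put
$$
\mathsf L_h^{a,b,i,j}\varphi(x)=\mathbb E_x\Big[\varphi(X_h)+\int_0^h\big(r_1(X_s,a,i)+r_2(X_s,b,j)\big)ds\Big].
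$$
The Q-function and the lower and upper backups are
$$
\mathsf Q_h^{a,b}\varphi=\inf_i\sup_j\mathsf L_h^{a,b,i,j}\varphi,\qquad
\mathsf T_h^-=\sup_a\inf_b\mathsf Q_h^{a,b},\qquad
\mathsf T_h^+=\inf_b\sup_a\mathsf Q_h^{a,b}.
$$
Minimax Q-learning uses the value in mixed strategies, $\mathsf T_h^{\rm mix}$, which lies between $\mathsf T_h^-$ and $\mathsf T_h^+$. For any of these three backups $\mathsf T_\delta$, we set $V_\delta(1-l\delta,\cdot)=\mathsf T_\delta^l g$ for $0\le l\le N$.

Write $\Sigma_1=\sigma_1\sigma_1^\top$ and $\Sigma_2=\sigma_2\sigma_2^\top$. The continuous-time value $V$ is the unique bounded continuous viscosity solution of the Isaacs equation
$$
\partial_tV+\tfrac{\nu^2}{2}\Delta V+H_1(x,\nabla V,D^2V)+H_2(x,\nabla V,D^2V)=0,\qquad V(1,\cdot)=g, \tag{2}
$$
where
$$
\begin{aligned}
H_1(x,p,M)&=\sup_a\inf_i\big\{\tfrac12\operatorname{Tr}(\Sigma_1M)+p\cdot f_1+r_1\big\},\\
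H_2(x,p,M)&=\inf_b\sup_j\big\{\tfrac12\operatorname{Tr}(\Sigma_2M)+p\cdot f_2+r_2\big\}.
\end{aligned}
$$

### 2.2 Assumptions: Boundedness and Lipschitz Continuity

Matrices carry the Frobenius norm.

**Assumption 1 (Coefficients).** The four action sets are compact metric spaces, and $\nu\in[0,1]$. The functions $f_1,f_2,\sigma_1,\sigma_2,r_1,r_2,g$ are continuous. They are bounded by $K\ge1$ and are $K$-Lipschitz in $x$, uniformly in the actions.

Throughout, $C$ denotes a constant that depends only on $d$ and $K$.

We use one external result. A monotone, stable and consistent scheme converges locally uniformly to the viscosity solution, provided the equation has a comparison principle (Barles and Souganidis, 1991). Comparison holds for Isaacs equations with bounded Lipschitz coefficients (see Fleming and Souganidis, 1989; Crandall, Ishii and Lions, 1992). The backups $\mathsf T_h^\pm$ are monotone, their iterates are bounded by $3K$, and Itô's formula gives consistency with (2). Lemma 14(i) below shows that the terminal value is attained uniformly. Hence
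$$
\lim_{k\to\infty}(\mathsf T^-_{\delta/k})^{kl}g(x)=V(1-l\delta,x). \tag{3}
$$
This fact serves only to identify the limit.

**Example 2 (Games satisfying the assumption).** In a pursuit–evasion game, each agent controls the drift and volatility of its own coordinates, and the reward depends on both positions. No replies are needed. In robust reinforcement learning, the agent's move $a$ controls the drift and the volatility. An adversary sees $a$ and chooses a disturbance $i$, with arbitrary joint dependence of $f_1$ and $r_1$ on $(a,i)$. The adversary may also inject noise of its own through $\sigma_2$.

### 2.3 Schemes and Their Frozen Forms

A *linear step* of duration $h$ with data $(\beta,\varsigma,\rho)$ is the operator
$$
\mathsf L\varphi(x)=\mathbb E_x\Big[\varphi(X_h)+\int_0^h\rho(X_s)ds\Big],\qquad dX=\beta(X)ds+\varsigma(X)dW .
$$
We require the data to be bounded and Lipschitz with constant $K_0=2K+\sqrt d$. The matrix $\varsigma$ may have any number of columns. The *frozen form* of $\mathsf L$ at $(z,p)\in\mathbb R^d\times\mathbb R^d$ is
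$$
\mathsf L^{z,p}\psi(y)=\mathbb E\,\psi\big(y+\varsigma(z)W_h\big)+h\big(p\cdot\beta(z)+\rho(z)\big).
$$
Freezing makes the coefficients constant and turns the drift into a reward.

**Definition 3 (Schemes).** A *scheme* is an expression built from linear steps by finitely many nested applications of two operations:

1. composition, under which durations add;
2. a pointwise supremum or infimum over a family of schemes of equal duration.

Its frozen form is obtained by freezing every linear step at the same $(z,p)$. We write $\mathsf A\sqsubseteq\mathsf B$ if $\mathsf A^{z,p}\psi\le\mathsf B^{z,p}\psi$ for all $z$, $p$ and all bounded Lipschitz $\psi$.

In a composition, the leftmost factor acts first in time. A linear step satisfies $\|\mathsf L\varphi\|_\infty\le\|\varphi\|_\infty+K_0h$ and $1+\operatorname{Lip}(\mathsf L\varphi)\le e^{Ch}(1+\operatorname{Lip}\varphi)$. These bounds pass through both operations, so schemes preserve bounded Lipschitz functions, and so do their frozen forms. All these operators are monotone and commute with adding constants. In particular, $\sqsubseteq$ is preserved by composition on either side.

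The *dual* $\bar{\mathsf A}\varphi=-\mathsf A(-\varphi)$ is a scheme, obtained by exchanging suprema with infima and negating the rewards. It satisfies $\bar{\mathsf A}^{z,p}\psi=-\mathsf A^{z,-p}(-\psi)$.

Three schemes of duration $h$ describe the separate contributions to (1):

- $\mathsf M_h$ is $\sup_a\inf_i$ of the steps with data $(f_1,\sigma_1,r_1)$.
- $\mathsf Z_h$ is $\inf_b\sup_j$ of the steps with data $(f_2,\sigma_2,r_2)$.
- $\mathsf P_h$ is the step with data $(0,\nu I,0)$.

## 3 Rearrangement of the Backup Operators

This section collects the rules by which backups can be reordered. Fix a block length $\tau\in(0,1]$.

### 3.1 Frozen Comparison and Rotation

For functions $u$ and $v$, write $u\preceq v$ if
$$
u(x)\le v(x')+C\tau^{-1/2}\big(|x-x'|^2+\tau\big)\qquad\text{for all }x,x'.
$$
This implies $u\le v+C\sqrt\tau$. For schemes, write $\mathsf A\lesssim\mathsf B$ if $\mathsf A^mg\preceq\mathsf B^mg$ for all integers $0\le m\le1/\tau$. Write $\mathsf A\sim\mathsf B$ if both directions hold. These relations are transitive at the price of a larger $C$, and we chain them only a fixed number of times.

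**Theorem 4 (Frozen Comparison and Rotation).** Let $\mathsf A$ and $\mathsf B$ be schemes.

1. If both have duration at most $4\tau$ and $\mathsf A\sqsubseteq\mathsf B$, then $\mathsf A\lesssim\mathsf B$.
2. If $\mathsf A\mathsf B$ has duration at most $4\tau$, then $\mathsf A\mathsf B\sim\mathsf B\mathsf A$.

*Proof.* See Appendix A.1. ∎

**Remark 5 (No Convexity).** Theorem 4 allows any nesting of suprema and infima. It reduces the analysis to exact inequalities between translation-invariant operators.

### 3.2 The Order of Play

For $\kappa=(\Gamma,s)$, with $\Gamma$ positive semidefinite and $s\in\mathbb R$, let
$$
G_\kappa\psi(y)=\mathbb E\,\psi(y+\Gamma^{1/2}\xi)+s,\qquad \xi\sim\mathcal N(0,I).
$$
Then $G_\kappa G_{\kappa'}=G_{\kappa+\kappa'}$. For fixed $(z,p)$, put $\kappa_0=(\nu^2I,0)$ and
$$
\begin{aligned}
\kappa_1(a)&=\Big(\Sigma_1(z,a),\ \inf_i\,[p\cdot f_1+r_1](z,a,i)\Big),\\
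\kappa_2(b)&=\Big(\Sigma_2(z,b),\ \sup_j\,[p\cdot f_2+r_2](z,b,j)\Big).
\end{aligned}
$$
The frozen forms are then
$$
\begin{gathered}
\mathsf M_h^{z,p}=\sup_aG_{h\kappa_1(a)},\qquad
\mathsf Z_h^{z,p}=\inf_bG_{h\kappa_2(b)},\qquad
\mathsf P_h^{z,p}=G_{h\kappa_0},\\
(\mathsf Q_h^{a,b})^{z,p}=G_{h(\kappa_0+\kappa_1(a)+\kappa_2(b))}.
\end{gathered}\tag{4}
$$

Call an operator *max-type* if it is a composition of operators $\sup_{\kappa\in\mathcal K}G_\kappa$ with $\mathcal K$ bounded. Define *min-type* operators in the same way with infima. A single $G_\kappa$ is of both types.

**Lemma 6 (Moving Later Helps).** If $X$ is max-type and $Y$ is min-type, then $XY\le YX$.

*Proof.* By monotonicity it suffices to treat $X=\sup_{\kappa\in\mathcal K}G_\kappa$ and $Y=\inf_{\kappa'\in\mathcal K'}G_{\kappa'}$. For all $\kappa\in\mathcal K$ and $\kappa'\in\mathcal K'$,
$$G_\kappa Y\le G_\kappa G_{\kappa'}=G_{\kappa'}G_\kappa\le G_{\kappa'}X.$$
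Take the supremum over $\kappa$ and the infimum over $\kappa'$. ∎

### 3.3 Gaussian Smoothing as a Buffer

Suppose now that $\nu>0$, and set
$$
L=\frac{d(d+1)}2+2,\qquad n=\Big\lceil \frac{2LK^2}{\nu^2}\Big\rceil,\qquad \tau=n\delta. \tag{5}
$$
Assume $\tau\le1$. Fix an integer $k\ge1$ and let $h=\delta/k$. The slow and fast blocks of the two players, and the noise block, are
$$
\mathsf M_{\rm s}=\mathsf M_\delta^n,\quad \mathsf M_{\rm f}=\mathsf M_h^{kn},\quad
\mathsf Z_{\rm s}=\mathsf Z_\delta^n,\quad \mathsf Z_{\rm f}=\mathsf Z_h^{kn},\quad \mathsf P=\mathsf P_\tau .
$$

**Theorem 7 (Gaussian Buffer).** There are schemes $\mathsf E$ and $\mathsf R$, each of duration at most $\tau$, such that the frozen forms of $\mathsf E$ are max-type and
$$
\mathsf P\sqsubseteq\mathsf R\mathsf E,\qquad\qquad
\mathsf E\,\mathsf M_{\rm f}\,\mathsf R\sqsubseteq\mathsf P\,\mathsf M_{\rm s}.
$$

*Proof.* See Appendix A.2. ∎

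The first inequality splits the noise into two parts. The second says that a fast player placed between those parts does no better than a slow player who sees all the noise in advance. Rotation lets us use both inequalities in the same repeated block.

**Proposition 8 (Equivalence of Protocols).** Let $\nu>0$, $k\ge1$ and $h=\delta/k$. Suppose that two schemes $\mathsf A$ and $\mathsf B$ of duration $\delta$ both satisfy
$$
\mathsf M_\delta\mathsf P_\delta\mathsf Z_h^k\ \sqsubseteq\ \cdot\ \sqsubseteq\ \mathsf Z_\delta\mathsf P_\delta\mathsf M_h^k. \tag{6}
$$
Then $\|\mathsf A^lg-\mathsf B^lg\|_\infty\le C\sqrt\delta/\nu$ for $0\le l\le N$.

*Proof.* See Appendix A.3. ∎

## 4 Time-Discretization Analysis

### 4.1 Main Theorem: The Bias of Minimax Q-Learning

Put
$$
\mathcal E(\delta,\nu)=\min\{\sqrt\delta/\nu,\ \delta^{1/4}\},\qquad \mathcal E(\delta,0)=\delta^{1/4}.
$$

**Theorem 9 (Discretization Error for Diffusion Games).** Under Assumption 1, the lower, upper and mixed values all satisfy
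$$
\max_{0\le l\le N}\big\|V_\delta(l\delta,\cdot)-V(l\delta,\cdot)\big\|_\infty\le C\,\mathcal E(\delta,\nu).
$$
The constant depends only on $d$ and $K$. In particular, it does not depend on the action sets.

*Proof.* See Appendix B.1. ∎

**Proposition 10 (Lower Bound).** There is an absolute constant $c>0$ with the following property. For every $\nu\in[0,1]$, some game with $d=1$ and $K=2$ satisfies $V(0,0)-V_\delta(0,0)\ge c\sqrt\delta$ for all $\delta=1/N$.

*Proof.* See Appendix B.2. ∎

### 4.2 Implications for Learning

Consider a game without replies in which the maximizer holds each move for time $\delta$. The minimizer sees that move and acts every $\delta/k$. The corresponding backup is
$$
\mathsf U_{\delta,k}=\sup_a\Big(\inf_b\mathsf Q_{\delta/k}^{a,b}\Big)^k .
$$

**Corollary 11 (The Advantage of Faster Reactions).** For every $k\ge1$,
$$\|\mathsf U_{\delta,k}^Ng-V(0,\cdot)\|_\infty\le C\,\mathcal E(\delta,\nu).$$

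*Proof.* See Appendix B.1. ∎

**Remark 12 (Required Horizon).** Suppose a learning algorithm returns $\hat V_0=g,\hat V_1,\dots,\hat V_N$ with $\|\hat V_{l+1}-\mathsf T_\delta\hat V_l\|_\infty\le\eta$. The backup is nonexpansive, so
$$\|\hat V_N-V(0,\cdot)\|_\infty\le N\eta+C\mathcal E(\delta,\nu).$$
For fixed $\nu>0$, a horizon $N$ of order $\varepsilon^{-2}$ is therefore sufficient for bias $\varepsilon$, and necessary in the worst case. Without ellipticity, a horizon of order $\varepsilon^{-4}$ is sufficient.

## 5 Conclusion

We have bounded the time-discretization bias of minimax Q-learning for diffusion games in which each player controls its own noise. With nondegenerate environment noise the optimal order is $1/2$, and without it the order is at least $1/4$. The bounds hold for simultaneous play, turn-based play and unequal decision frequencies. They require no differentiability of the value function and no regularity of equilibrium policies.

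## Appendix A. Detailed Proofs of the Rearrangement Results

### A.1 Proof of Theorem 4 (Frozen Comparison and Rotation)

The functions $\varphi,\psi,u,v$ below are bounded and Lipschitz.

**Lemma 13 (Freezing).** Let $\mathsf A$ be a scheme of duration at most $4\tau$, and let $\lambda\ge\tau^{-1/2}$. Suppose that $\varphi(x)\le\psi(y)+\lambda|x-y|^2$ for all $x,y$. Then, for all $z,e\in\mathbb R^d$,
$$
\mathsf A\varphi(z+e)\le\mathsf A^{z,2\lambda e}\psi(z)+\lambda(1+C\tau)|e|^2+C\lambda\tau^2 .
$$

*Proof.* Fix $z$ and $e$, and put $p=2\lambda e$. Define
$$
q(x,y)=|x-y-e|^2+\tau\big(|y-z|^2+|e|^2+\tau\big).
$$

**(i) One linear step.** Consider a linear step of duration $h\le4\tau$. Let $X$ be its diffusion started at $x$, and let $Y=y+\varsigma(z)W_h$ with the same Brownian motion. Write $w=x-y-e$ and $q=q(x,y)$. Since $\tau\le1$,
$$
\tau\le q/\tau,\qquad 2|w|\le q/\tau,\qquad |x-z|^2\le 3q/\tau .
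$$
It follows that $\mathbb E|X_s-z|^2\le Cq/\tau$ for $s\le h$.

We have $X_h-Y-e=w+B+J$, where
$$
B=\int_0^h\beta(X_s)ds,\qquad J=\int_0^h\big(\varsigma(X_s)-\varsigma(z)\big)dW_s .
$$
Here $|B|\le K_0h$, $\mathbb EJ=0$ and $\mathbb E|J|^2\le Chq/\tau$. Therefore
$$
\mathbb E|w+B+J|^2\le|w|^2+2K_0h|w|+2K_0^2h^2+2\mathbb E|J|^2\le|w|^2+Chq/\tau .
$$
Also $\tau\,\mathbb E|Y-z|^2\le\tau|y-z|^2+K_0^2h\tau$. Adding these two bounds gives
$$
\mathbb E\,q(X_h,Y)\le(1+Ch/\tau)\,q. \tag{7}
$$

Next, $1+|p|\le\lambda(\sqrt\tau+2|e|)\le3\lambda\sqrt{q/\tau}$. Hence
$$
\begin{aligned}
&\mathbb E\Big[\int_0^h\rho(X_s)ds+p\cdot(X_h-Y)\Big]-p\cdot(x-y)-h\big(\rho(z)+p\cdot\beta(z)\big)\\
&\qquad\le K_0(1+|p|)\int_0^h\mathbb E|X_s-z|\,ds\ \le\ C\lambda hq/\tau .
\end{aligned}\tag{8}
$$

**(ii) General schemes.** Let $\mu\ge\lambda$, and suppose that
$$u(x)\le v(y)+p\cdot(x-y)+\mu q(x,y)\qquad\text{for all }x,y.$$
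We claim that every scheme $\mathsf A$ of duration $t\le4\tau$ satisfies
$$
\mathsf Au(x)\le\mathsf A^{z,p}v(y)+p\cdot(x-y)+\mu e^{Ct/\tau}q(x,y)\qquad\text{for all }x,y. \tag{9}
$$
For a linear step, evaluate the hypothesis at $(X_h,Y)$, take expectations, and apply (7) and (8). The claim is preserved by composition, because the exponential factors multiply. It is preserved by suprema and infima, because the error term is the same for every member of the family.

**(iii) Conclusion.** We have
$$
\lambda|x-y|^2=\lambda|x-y-e|^2+p\cdot(x-y)-\lambda|e|^2\le\lambda q(x,y)+p\cdot(x-y)-\lambda|e|^2 .
$$
So (9) applies with $u=\varphi$, $v=\psi-\lambda|e|^2$ and $\mu=\lambda$. Evaluate it at $x=z+e$ and $y=z$. There $p\cdot(x-y)=2\lambda|e|^2$ and $q=\tau(|e|^2+\tau)$, which gives the stated bound. ∎

**Lemma 14 (Propagation).** Let $\mathsf A$ and $\mathsf B$ have duration at most $4\tau$, and let $u\preceq v$.

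(i) We have $\mathsf Au\preceq v$ and $u\preceq\mathsf Av$.

(ii) If $\mathsf A\sqsubseteq\mathsf B$ and $m\le1/\tau$, then $\mathsf A^mu\preceq\mathsf B^mv$.

*Proof.* **(i)** Fix $x'$ and let $q(x)=|x-x'|^2+\tau$, so that $1+|x-x'|^2\le q(x)/\tau$. A linear step of duration $h\le 4\tau$ satisfies $\mathbb E_xq(X_h)\le(1+Ch/\tau)q(x)$. Its reward is at most $K_0hq(x)/\tau$.

By the induction used for (9), the inequality $u\le v(x')+\mu q$ with $\mu\ge1$ implies $\mathsf Au\le v(x')+C\mu q$. This proves $\mathsf Au\preceq v$. For the second claim, apply the first to $\bar{\mathsf A}$ and the relation $-v\preceq-u$.

**(ii)** Suppose that $\lambda\ge\tau^{-1/2}$ and
$$
u(x)\le v(x')+\tfrac\lambda2|x-x'|^2+c\qquad\text{for all }x,x'. \tag{10}
$$
Let $\psi(y)=\sup_x\{u(x)-\lambda|x-y|^2\}$, which is bounded and Lipschitz. Since $\frac12|x-x'|^2\le|x-y|^2+|x'-y|^2$, we have
$$
u(x)\le\psi(y)+\lambda|x-y|^2,\qquad -v(x')-c\le-\psi(y)+\lambda|x'-y|^2 .
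$$
Given $x$ and $x'$, put $z=(x+x')/2$, $e=(x-x')/2$ and $p=2\lambda e$. Apply Lemma 13 to $\mathsf A$ with offset $e$, and to $\bar{\mathsf B}$ with offset $-e$. This gives
$$
\begin{aligned}
\mathsf Au(x)&\le\mathsf A^{z,p}\psi(z)+\lambda(1+C\tau)|e|^2+C\lambda\tau^2,\\
\mathsf Bv(x')+c&\ge\mathsf B^{z,p}\psi(z)-\lambda(1+C\tau)|e|^2-C\lambda\tau^2 .
\end{aligned}
$$
Both schemes are frozen at the same $(z,p)$, so $\mathsf A\sqsubseteq\mathsf B$ applies. Thus (10) holds for the pair $(\mathsf Au,\mathsf Bv)$, with $\lambda$ replaced by $(1+C\tau)\lambda$ and $c$ by $c+2C\lambda\tau^2$.

Start from $\lambda=C\tau^{-1/2}$ and $c=C\sqrt\tau$, and iterate $m\le1/\tau$ times. The parameter $\lambda$ grows by a bounded factor, and $c$ grows by at most $C\sqrt\tau$. ∎

*Proof of Theorem 4.* Since $g$ is $K$-Lipschitz, $g\preceq g$. Part 1 is therefore Lemma 14(ii).

For part 2, let $1\le m\le1/\tau$. Lemma 14(i) gives $\mathsf Bg\preceq\mathsf B\mathsf Ag$. Lemma 14(ii), with both schemes equal to $\mathsf B\mathsf A$, gives $(\mathsf B\mathsf A)^{m-1}\mathsf Bg\preceq(\mathsf B\mathsf A)^mg$. Applying Lemma 14(i) once more,
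$$
(\mathsf A\mathsf B)^mg=\mathsf A(\mathsf B\mathsf A)^{m-1}\mathsf Bg\preceq(\mathsf B\mathsf A)^mg .
$$
Exchanging $\mathsf A$ and $\mathsf B$ gives the reverse relation. ∎

### A.2 Proof of Theorem 7 (Gaussian Buffer)

Put $\theta=L\delta$. By (5), $\theta/\tau\le\nu^2/(2K^2)$.

**(i) Construction.** Let $\pi$ be a finitely supported probability measure on $\mathcal A$, and let $\iota$ assign a reply to each point of its support. Define
$$
\beta_{\pi,\iota}=\sum_a\pi_af_1(\cdot,a,\iota(a)),\qquad
\rho_{\pi,\iota}=\sum_a\pi_ar_1(\cdot,a,\iota(a)).
$$
Let $\varsigma_\pi$ be the matrix obtained by placing the blocks $\sqrt{\pi_a}\,\sigma_1(\cdot,a)$ side by side. All three functions are bounded by $K$ and are $K$-Lipschitz.

Let $\mathsf E$ be $\sup_\pi\inf_\iota$ of the steps of duration $\theta$ with data $(\beta_{\pi,\iota},\varsigma_\pi,\rho_{\pi,\iota})$. Let $\mathsf R$ be $\inf_\pi\sup_\iota$ of the steps of duration $\tau$ with data
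$$
\Big(-\tfrac\theta\tau\beta_{\pi,\iota},\ \ \big(\nu^2I-\tfrac\theta\tau\varsigma_\pi\varsigma_\pi^\top\big)^{1/2},\ \ -\tfrac\theta\tau\rho_{\pi,\iota}\Big).
$$

We check that these data are admissible. The matrix under the square root lies between $\frac12\nu^2I$ and $\nu^2I$, and it is $\nu^2$-Lipschitz in $x$. For symmetric matrices $S,S'$ with eigenvalues at least $\mu>0$,
$$|S^{1/2}-S'^{1/2}|\le|S-S'|/(2\sqrt\mu).$$
So the square root is $1$-Lipschitz and bounded by $\sqrt d$, uniformly in $\nu$.

**(ii) Frozen forms.** Fix $(z,p)$ and drop the superscripts. Let $\mathcal K=\{\kappa_1(a):a\in\mathcal A\}$, and let $\mathcal C$ be its convex hull. For $0\le t\le\theta$, define
$$
R_t=\inf_{w\in\mathcal C}G_{\tau\kappa_0-tw}.
$$
All the covariances here are positive semidefinite. The optimization over $\iota$ separates over the support of $\pi$, so the frozen forms are
$$
\mathsf E=\sup_{w\in\mathcal C}G_{\theta w},\qquad \mathsf R=R_\theta,\qquad \mathsf P=R_0 .
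$$
In particular, $\mathsf E$ is max-type. For each $w\in\mathcal C$,
$$G_{\tau\kappa_0-\theta w}\mathsf E\ge G_{\tau\kappa_0-\theta w}G_{\theta w}=\mathsf P.$$
Taking the infimum over $w$ gives $\mathsf R\mathsf E\ge\mathsf P$, which is the first claim.

**(iii) Fast moves draw on the buffer.** Let $s>0$, $t\ge0$, $t+s\le\theta$ and $\kappa,w\in\mathcal C$. The point $w'=(tw+s\kappa)/(t+s)$ lies in $\mathcal C$. Hence
$$
G_{s\kappa}R_{t+s}\le G_{s\kappa}G_{\tau\kappa_0-(t+s)w'}=G_{\tau\kappa_0-tw}.
$$
Taking the infimum over $w$ gives $G_{s\kappa}R_{t+s}\le R_t$ for all $\kappa\in\mathcal C$. We use this $k$ times with $s=h$, and once with $s=\theta$, to obtain
$$
\mathsf M_h^kR_\theta\le R_{\theta-\delta},\qquad \mathsf ER_\theta\le\mathsf P. \tag{11}
$$

**(iv) One slow move refills it.** The set $\mathcal K$ lies in a vector space of dimension $L-1$. By Carathéodory's theorem, each $w\in\mathcal C$ is a convex combination of at most $L$ points of $\mathcal K$. One of these points, say $\kappa$, has weight at least $1/L$. Since $\theta=L\delta$, we can write $\theta w=\delta\kappa+(\theta-\delta)w'$ with $w'\in\mathcal C$. Then
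$$
G_{\tau\kappa_0-\theta w}\mathsf M_\delta\ge G_{\tau\kappa_0-\theta w}G_{\delta\kappa}=G_{\tau\kappa_0-(\theta-\delta)w'}\ge R_{\theta-\delta}.
$$
Taking the infimum over $w$ gives
$$
R_{\theta-\delta}\le R_\theta\mathsf M_\delta. \tag{12}
$$

**(v) Synthesis.** By (11) and (12), $\mathsf M_h^k\mathsf R\le\mathsf R\mathsf M_\delta$. Repeating this $n$ times gives $\mathsf M_{\rm f}\mathsf R\le\mathsf R\mathsf M_{\rm s}$. Finally, by (11),
$$\mathsf E\mathsf M_{\rm f}\mathsf R\le\mathsf E\mathsf R\mathsf M_{\rm s}\le\mathsf P\mathsf M_{\rm s}. \qquad\blacksquare$$

### A.3 Proof of Proposition 8 (Equivalence of Protocols)

Take $n$ and $\tau$ from (5), so that $\tau\le C\delta/\nu^2$. If $\tau>1$, the claim holds because $\mathsf A^lg$ and $\mathsf B^lg$ are bounded by $C$. Assume $\tau\le1$.

**(i) Sorting a block.** By Lemma 6, moving a $\mathsf Z$-factor to the left past an $\mathsf M$- or $\mathsf P$-factor can only increase a frozen product. The same is true of moving an $\mathsf M$-factor to the right past a $\mathsf P$-factor. Raising (6) to the $n$th power and sorting the factors gives
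$$
\mathsf A^n\sqsubseteq\mathsf Z_{\rm s}\mathsf P\mathsf M_{\rm f},\qquad
\mathsf M_{\rm s}\mathsf P\mathsf Z_{\rm f}\sqsubseteq\mathsf B^n. \tag{13}
$$

**(ii) Slowing down the maximizer.** Write $\mathsf Z=\mathsf Z_{\rm s}$. Every scheme in the following chain has duration at most $4\tau$:
$$
\begin{aligned}
\mathsf Z\mathsf P\mathsf M_{\rm f}
&\sim\mathsf P\mathsf M_{\rm f}\mathsf Z&&\text{(rotation)}\\
&\sqsubseteq\mathsf P\mathsf Z\mathsf M_{\rm f}&&\text{(Lemma 6)}\\
&\sqsubseteq\mathsf R\mathsf E\mathsf Z\mathsf M_{\rm f}&&\text{(Theorem 7)}\\
&\sqsubseteq\mathsf R\mathsf Z\mathsf E\mathsf M_{\rm f}&&\text{(Lemma 6)}\\
&\sim\mathsf Z\mathsf E\mathsf M_{\rm f}\mathsf R&&\text{(rotation)}\\
&\sqsubseteq\mathsf Z\mathsf P\mathsf M_{\rm s}&&\text{(Theorem 7)}\\
&\sim\mathsf P\mathsf M_{\rm s}\mathsf Z&&\text{(rotation)}\\
&\sqsubseteq\mathsf P\mathsf Z\mathsf M_{\rm s}&&\text{(Lemma 6)}\\
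&\sim\mathsf M_{\rm s}\mathsf P\mathsf Z&&\text{(rotation).}
\end{aligned}
$$
By Theorem 4,
$$
\mathsf Z_{\rm s}\mathsf P\mathsf M_{\rm f}\lesssim\mathsf M_{\rm s}\mathsf P\mathsf Z_{\rm s}. \tag{14}
$$

**(iii) Speeding up the minimizer.** Exchange the players and negate all rewards, including $g$. The new data satisfy Assumption 1. The new maximizer's schemes are the duals of the $\mathsf Z$-schemes, and the new minimizer's schemes are the duals of the $\mathsf M$-schemes. Apply (14) to these data and take duals. This gives
$$
\mathsf Z_{\rm s}\mathsf P\mathsf M_{\rm s}\lesssim\mathsf M_{\rm s}\mathsf P\mathsf Z_{\rm f}. \tag{15}
$$

**(iv) Synthesis.** Lemma 6 gives $\mathsf M_{\rm s}\mathsf P\mathsf Z_{\rm s}\sqsubseteq\mathsf Z_{\rm s}\mathsf P\mathsf M_{\rm s}$. Together with (13)–(15) and Theorem 4, this yields $\mathsf A^n\lesssim\mathsf B^n$.

Write $l=mn+s$ with $0\le s<n$. Then $m\le1/\tau$, so $\mathsf A^{mn}g\preceq\mathsf B^{mn}g$. The schemes $\mathsf A^s$ and $\mathsf B^s$ have duration less than $\tau$, so Lemma 14(i) gives $\mathsf A^lg\preceq\mathsf B^lg$. Hence $\mathsf A^lg\le\mathsf B^lg+C\sqrt\tau$. Exchanging $\mathsf A$ and $\mathsf B$ completes the proof. ∎

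## Appendix B. Proofs for the Time-Discretization Analysis

### B.1 Proofs of Theorem 9 and Corollary 11

Fix $k\ge1$ and let $h=\delta/k$.

**(i) The protocols satisfy (6).** By (4), for every duration $s$,
$$
\mathsf M_s\mathsf P_s\mathsf Z_s\sqsubseteq\mathsf T_s^-\sqsubseteq\mathsf T_s^+\sqsubseteq\mathsf Z_s\mathsf P_s\mathsf M_s .
$$
A player may repeat the same move $k$ times, so $\mathsf M_\delta\sqsubseteq\mathsf M_h^k$ and $\mathsf Z_h^k\sqsubseteq\mathsf Z_\delta$. Thus $\mathsf T_\delta^\pm$ satisfy (6). Sorting by Lemma 6 gives
$$
\mathsf M_h^k\mathsf P_\delta\mathsf Z_h^k\sqsubseteq(\mathsf T_h^-)^k\sqsubseteq\mathsf Z_h^k\mathsf P_\delta\mathsf M_h^k,
$$
so $(\mathsf T_h^-)^k$ satisfies (6) as well.

For $\mathsf U_{\delta,k}$, repeating one move $b$ shows that $\mathsf U_{\delta,k}\sqsubseteq\mathsf T_\delta^-$. This gives the upper bound in (6). For each $a$, the frozen forms satisfy
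$$
\Big(\inf_b\mathsf Q_h^{a,b}\Big)^k\ge\big(G_{h\kappa_1(a)}\mathsf P_h\mathsf Z_h\big)^k\ge G_{\delta\kappa_1(a)}\mathsf P_\delta\mathsf Z_h^k .
$$
Taking the supremum over $a$ gives the lower bound in (6).

**(ii) Nondegenerate noise.** Let $\mathsf A$ be $\mathsf T_\delta^-$, $\mathsf T_\delta^+$ or $\mathsf U_{\delta,k}$, and let $\mathsf B=(\mathsf T_h^-)^k$. For $\nu>0$, Proposition 8 gives
$$
\|\mathsf A^lg-\mathsf B^lg\|_\infty\le C\sqrt\delta/\nu,\qquad 0\le l\le N. \tag{16}
$$

**(iii) Changing the noise level.** Let $\mathsf S$ be a scheme of duration at most $1$ built from steps of (1). Let $\mathsf S'$ be the same expression with $\nu$ replaced by $\nu'\in[0,1]$, and suppose $\epsilon=|\nu-\nu'|>0$. We claim that
$$
\|\mathsf Sg-\mathsf S'g\|_\infty\le C\epsilon. \tag{17}
$$

Put $q(x,x')=|x-x'|^2+\epsilon^2$. Run the two diffusions with the same actions and the same Brownian motions. Itô's formula and Gronwall's inequality give $\mathbb E\,q(X_s,X'_s)\le e^{Cs}q(x,x')$. The running rewards differ by at most $2K|X_s-X_s'|\le(K/\epsilon)\,q(X_s,X'_s)$.

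Consequently, an inequality $u(x)\le v(x')+\mu q(x,x')$ with $\mu\ge1/\epsilon$ passes through a step of duration $s$, with $\mu$ replaced by $\mu e^{Cs}$. It passes through compositions, suprema and infima as in (9). Start from $u=v=g$ and $\mu=K/\epsilon$, and evaluate at $x=x'$. This gives $\mathsf Sg\le\mathsf S'g+C\epsilon$, and (17) follows by symmetry.

**(iv) Synthesis.** If $\nu\ge\delta^{1/4}$, use (16) directly. Otherwise, apply (16) at the noise level $\nu'=\delta^{1/4}$, and apply (17) to both $\mathsf A^l$ and $\mathsf B^l$. In either case,
$$
\big\|\mathsf A^lg-(\mathsf T^-_{\delta/k})^{kl}g\big\|_\infty\le C\,\mathcal E(\delta,\nu), \tag{18}
$$
with $C$ independent of $k$.

Take $\mathsf A=\mathsf T_\delta^\pm$ and let $k\to\infty$. By (3), this proves Theorem 9 for the lower and upper values. By monotonicity, the mixed value lies between them.

For Corollary 11, apply (18) with $\mathsf A=\mathsf U_{\delta,k}$ and with $\mathsf A=\mathsf T_\delta^-$. The triangle inequality and Theorem 9 complete the proof. ∎

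### B.2 Proof of Proposition 10 (Lower Bound)

Take $\mathcal A=[-1,1]$, and let the other action sets be singletons. Set
$$\sigma_1=\sqrt{1-\nu^2},\qquad r_1(x,a)=-|a-\sin x|,$$
and let all other data vanish. The state is then a standard Brownian motion, whatever the actions. Since $\sup_ar_1(x,a)=0$, the solution of (2) is $V\equiv0$.

For $s\le1$ and any $a$, symmetry of $W_s$ and the triangle inequality give
$$
\begin{aligned}
\mathbb E|a-\sin(x+W_s)|&\ge\tfrac12\mathbb E|\sin(x+W_s)-\sin(x-W_s)|\\
&=|\cos x|\,\mathbb E|\sin W_s|\ \ge\ c_0\sqrt s\,\cos^2x,
\end{aligned}
$$
where $c_0>0$ is an absolute constant. From $X_0=0$ we have $\mathbb E\cos^2X_t=(1+e^{-2t})/2\ge1/2$. Each of the $1/\delta$ rounds therefore loses at least
$$\frac{c_0}2\int_0^\delta\sqrt s\,ds=\frac{c_0}3\delta^{3/2}$$
in expectation. Hence $V_\delta(0,0)\le-\frac{c_0}3\sqrt\delta$. ∎

## Appendix C. Discussion

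### C.1 Where the Structure Is Used

Theorem 4 applies to arbitrary zero-sum diffusion games with bounded Lipschitz data. The additive structure enters only through (4), which allows a frozen backup to be bounded by products of one-player operators. That bound is unavailable for a general covariance $\Sigma(x,a,b)$. It is also unavailable when the drift or reward couples the two noise-controlling moves $a$ and $b$. We make no claim about those games.

### C.2 Limitations: The Degenerate Exponent

The buffer must hold a covariance of order $\delta$, and the environment supplies covariance at rate $\nu^2$. A block therefore lasts about $\delta/\nu^2$, and each rearrangement costs about $\sqrt\delta/\nu$. When $\nu=0$, we add noise at a cost proportional to its amplitude. Balancing the two costs gives $\delta^{1/4}$. We do not know whether the optimal degenerate exponent is $1/4$, $1/2$, or a value in between.
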